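# The Largest Valid Subsample for Confidence Bounds on Time-delay Persistence Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park, An, Kim and Kim attach a confidence radius to the persistence diagram of a time-delay embedding by drawing subsamples of size $b$ from $n$ points. They prove it valid for smooth periodic signals when $b=o(n/\log n)$. We determine how large $b$ can be in their model, where noise-free windows span one period and start at independent uniform times. For the limit diagram, obtained as the embedding dimension tends to infinity, the threshold at level $\alpha$ is
$$n-b\sim\sqrt{n\log\tfrac1{1-\alpha}}.$$
With any smaller constant, coverage fails asymptotically for every nonconstant $C^{1,1}$ signal. At the threshold it is asymptotically exact for each such signal. It is also asymptotically at least $1-\alpha$ uniformly over all square-integrable periodic signals, with no condition on smoothness or reach. The uniform statement rests on a sharp random covering inequality, proved with inverse theorems for sumsets. In a fixed embedding dimension, for regular embedded curves, the worst-case threshold has the larger order $\sqrt{n\log n}$.

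**Keywords and phrases** Time-delay Embedding, Subsampling, Persistence Diagram, Random Covering, Sumset

## 1 Introduction

A time-delay embedding turns a periodic time series into a closed curve, whose loop can be measured by persistent homology [15]. Only finitely many points of the curve are observed, so inference requires a bound on the error of the resulting diagram.

Fasy et al. [6] obtain such a bound by subsampling. Their radius is twice a quantile of the Hausdorff distance between the sample and a subsample of size $b$. Park, An, Kim and Kim [13] apply it to time-delay embeddings and carry it to the limit of infinite embedding dimension. Both papers, and the revised version of [13], assume positive reach and $b=o(n/\log n)$. The radius is conservative, and a rate-corrected variant is used for Reeb graphs in [14].

The radius shrinks as $b$ grows, so one would like to use the largest valid $b$. For a fixed smooth curve, finding it is a question about spacings [11]. For all signals at once it is harder. At any given sample size, the embedding of a periodic signal can be nowhere differentiable, or can nearly fill a torus of arbitrary dimension. Covering theorems for small copies of a fixed shape [9] then do not apply. The distribution-free estimates of [3, 12] do apply, but they control the mass left uncovered by the sample, not the Hausdorff distance.

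**Our contribution.** For the limit diagram of [13], suppose $(n-b)/\sqrt n\to\kappa$. We prove that the probability of non-coverage tends to
$$1-\exp\!\big(-\kappa^{-2}\log^2(1-\alpha)\big)$$
for each nonconstant $C^{1,1}$ signal, and that its supremum over *all* periodic signals has the same limit. Thus the smooth signals are asymptotically the least favourable ones, and the threshold in the abstract is sharp. We also give a finite-sample bound whose constant depends only on $\alpha$. Finally, two examples show that more points must be left out when the embedding dimension is fixed, or when time is discrete.

## 2 Preliminaries

We scale time so that $\mathbb T=\mathbb R/\mathbb Z$. We write $|A|$ for the uniform probability measure of a subset of $\mathbb T$ or of $\mathbb Z_q=\mathbb Z/q\mathbb Z$, and $\#A$ for cardinality.

### 2.1 Time-delay Embedding

For $f:\mathbb T\to\mathbb R$ and $\tau_N=1/(2N+1)$, the scaled sliding window embedding is
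$$\gamma_N(t)=\frac1{\sqrt{2N+1}}\big(f(t),f(t+\tau_N),\dots,f(t+2N\tau_N)\big).$$
Subtracting the mean of the coordinates and scaling to unit length gives the centralized and normalized embedding $\bar\gamma_N$. We also put
$$\gamma_\infty(t)=f(t+\cdot)\in L^2(\mathbb T).$$
This curve is continuous for every $f\in L^2(\mathbb T)$.

### 2.2 Persistence Diagrams and Their Stability

Let $Y$ be a compact subset of a Hilbert space. The simplices of the Čech complex $\check C_s(Y)$ are the finite subsets of $Y$ contained in a closed ball of radius $s$. We write $\mathcal P(Y)$ for the degree-one persistence diagram of this filtration, over any fixed field. In Euclidean space it is the diagram of the distance function to $Y$. The bottleneck and Hausdorff distances satisfy
$$d_B(\mathcal P(Y),\mathcal P(Y'))\le d_H(Y,Y'),\tag{1}$$
and the same holds in every degree [4].

### 2.3 Confidence Bound by Subsampling

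Let $X$ be a sample of $n$ points from a compact set $M$, and let $X_I$ be the subsample indexed by $I\subset\{1,\dots,n\}$. For $1\le b<n$ and $\alpha\in(0,1)$, put
$$L(r)=\binom nb^{-1}\#\{I:\#I=b,\ d_H(X_I,X)>r\},\qquad c_\alpha=2\inf\{r\ge0:L(r)\le\alpha\}.$$

▶ **Theorem 1** ([6], Theorem 3). *Suppose $M$ is a compact manifold without boundary and with positive reach, and the sampling law satisfies the regularity conditions of [6]. If $b\to\infty$ and $b=o(n/\log n)$, then for large $n$,*
$$P\big(d_B(\mathcal P(X),\mathcal P(M))>c_\alpha\big)\le\alpha+O\big((b/n)^{1/4}\big).$$

▶ **Theorem 2** ([13], Theorems 8, 10 and 13). *Let $f\in C^{1,1}(\mathbb T)$ have mean zero and unit norm, and let $b$ be as above. The same bound holds for $\gamma_N$ and $\bar\gamma_N$ when $N$ is large. It holds for the limits of the diagrams and radii as $N\to\infty$, provided every level set of the autocorrelation of $f$ is null.*

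The last condition fails for every pulse supported on less than half a period. Our proofs use neither theorem.

## 3 Assumptions and Statistical Models

Let $t_1,\dots,t_n$ be independent and uniform on $\mathbb T$. For a continuous closed curve $\gamma$ in a Hilbert space, put $M=\gamma(\mathbb T)$ and $X=\{\gamma(t_i)\}$. We abbreviate $d_B=d_B(\mathcal P(X),\mathcal P(M))$ and $d_H=d_H(X,M)$, and define
$$\operatorname{err}_B(\gamma)=P(d_B>c_\alpha),\qquad \operatorname{err}_H(\gamma)=P(d_H>c_\alpha).$$
By (1), $\operatorname{err}_B\le\operatorname{err}_H$, and an upper bound on $\operatorname{err}_H$ covers all homological degrees at once.

Throughout, $\alpha$ is fixed and
$$k=n-b,\qquad a=\log\frac1{1-\alpha},\qquad \psi(\kappa)=1-e^{-a^2/\kappa^2},$$
with $\psi(0)=1$ and $\psi(\infty)=0$. Note that $\psi(\sqrt a)=\alpha$.

Let $\mathcal F$ be the set of nonconstant real functions in $L^2(\mathbb T)$. Constant signals have zero error and can be ignored. For $f\in\mathcal F$, put
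$$\rho(t)=\|f(t+\cdot)-f\|_2,\qquad B_r=\{t\in\mathbb T:\rho(t)\le r\}.$$
Then $\|\gamma_\infty(s)-\gamma_\infty(t)\|=\rho(s-t)$, $B_r=-B_r$, and $B_r+B_r\subset B_{2r}$.

▶ **Definition 3.** *A closed curve is* regular *if it has a Lipschitz, nowhere vanishing derivative and is injective modulo its least period.*

If the least period is $1/j$, we replace $\gamma(t)$ by $\gamma(t/j)$. This changes neither $M$ nor the law of $X$, so we treat regular curves as injective.

The next lemma identifies the limit objects of Theorem 2.

▶ **Lemma 4.**

1. *For continuous $f$, the diagrams $\mathcal P(X)$, $\mathcal P(M)$ and the radius $c_\alpha$ of $\gamma_N$ converge to those of $\gamma_\infty$. They are equal to those of $\gamma_\infty$ if $f$ is a trigonometric polynomial of degree at most $N$.*
2. *For every curve and every $n$, both errors are nonincreasing in $k$.*

So every result below about $\gamma_\infty$ also holds in finite dimension for signals of degree at most $N$.

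## 4 Largest Valid Subsample for the Limit Diagram

### 4.1 Lower Bound for Every Smooth Signal

We first compute the error of a fixed regular curve.

▶ **Proposition 5.** *Let $\gamma$ be regular, with speed $v(t)=\|\gamma'(t)\|$, and put $\Phi(x)=\int_0^1e^{-x/v(t)}dt$. Suppose $n^{1/3}\le k\le n^{2/3}$. Define $x_n$ by $k\Phi(x_n)=a$, and put*
$$\lambda_n=n\Phi(2x_n)=\frac{na^2}{k^2}\cdot\frac{\Phi(2x_n)}{\Phi(x_n)^2}.$$
*Then $\operatorname{err}_B(\gamma)$ and $\operatorname{err}_H(\gamma)$ both equal $1-e^{-\lambda_n}+o(1)$.*

The limit curve of a smooth signal has constant speed, so the dependence on the signal disappears.

▶ **Theorem 6.** *Let $f\in C^{1,1}(\mathbb T)$ be nonconstant, and suppose $k/\sqrt n\to\kappa\in[0,\infty]$. Then $\operatorname{err}_B(\gamma_\infty)$ and $\operatorname{err}_H(\gamma_\infty)$ tend to $\psi(\kappa)$.*

### 4.2 Matching Bound for All Signals

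Our main theorem says that no signal does worse asymptotically, even if it is chosen after $n$.

▶ **Theorem 7.** *If $k/\sqrt n\to\kappa\in[0,\infty]$, then*
$$\lim_{n\to\infty}\sup_{f\in\mathcal F}\operatorname{err}_B(\gamma_\infty)=\lim_{n\to\infty}\sup_{f\in\mathcal F}\operatorname{err}_H(\gamma_\infty)=\psi(\kappa).$$

▶ **Corollary 8.**

1. *We have $\limsup_n\sup_{f\in\mathcal F}\operatorname{err}_B(\gamma_\infty)\le\alpha$ if and only if $\liminf_n(n-b)/\sqrt n\ge\sqrt a$. The same condition is necessary and sufficient for any single nonconstant $C^{1,1}$ signal.*
2. *For such a signal and $b=n-\lceil\sqrt{an}\rceil$, we have $\operatorname{err}_B(\gamma_\infty)\to\alpha$, and $d_B/c_\alpha\to1$ in probability. If instead $b=o(n/\log n)$, then $d_B/c_\alpha\to0$ in probability.*

The proof of Theorem 7 has two parts. A second moment argument shows that, with high probability, subsampling selects a radius $r$ with $k(1-|B_r|)^n\le a+o(1)$. It remains to bound the probability that balls of radius $2r$ fail to cover, knowing only the mass of a ball of radius $r$. The next theorem shows that these balls cover asymptotically at least as well as arcs of twice that mass.

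▶ **Theorem 9.** *Suppose $ne^{-2np_n}\to\lambda\in(0,\infty)$. For each $n$, take any $f_n\in\mathcal F$ and any $r_n$ whose ball satisfies $|B_{r_n}|\ge p_n$. Then, for the limit curve of $f_n$,*
$$\limsup_{n\to\infty}P(d_H>2r_n)\le1-e^{-\lambda}.$$

The deterministic counterpart is Kneser's inequality $|B+B|\ge\min(1,2|B|)$ for compact $B\subset\mathbb T$ [10]. That inequality does not suffice here, because the covering probability of a set depends on its shape as well as its measure.

A shorter argument loses the sharp constant but works at every sample size.

▶ **Theorem 10.** *There is a constant $C_\alpha$ such that, for all $f\in\mathcal F$ and all $1\le b<n$,*
$$\operatorname{err}_H(\gamma_\infty)\le C_\alpha\left(\frac n{(n-b)^2}+\frac{(\log n)^{2/3}}{n^{1/3}}\right).$$

For $b\le n/2$ this bound is $o((b/n)^{1/4})$. So the limit statement of Theorem 2 holds without smoothness, without the autocorrelation condition, and without the term $\alpha$.

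## 5 Examples with a Larger Threshold

### 5.1 Fixed Embedding Dimension

For nonconstant $f\in C^{1,1}$ and large $N$, the curves $\gamma_N$ and $\bar\gamma_N$ are regular [13, Theorem 7 and its proof]. Their speed need not be constant, and this changes the order of the threshold.

▶ **Theorem 11.**

1. *For every regular curve, $\operatorname{err}_H\to0$ if $k/\sqrt{n\log n}\to\infty$, and $\operatorname{err}_B\to1$ if $k/\sqrt n\to0$.*
2. *For every $N\ge1$ there is $f\in C^{1,1}(\mathbb T)$ such that $\gamma_N$ is regular and $\operatorname{err}_B(\gamma_N)\to1$ whenever $k/\sqrt{n\log n}\to0$.*

For this signal and $\sqrt n\ll k\ll\sqrt{n\log n}$, coverage tends to zero in dimension $2N+1$, while it tends to one for the limit diagram.

### 5.2 Discrete Time

Translation invariance alone does not explain Theorem 7. The full-period windows of a discrete unit pulse of period $q$ are the standard basis vectors of $\mathbb R^q$, and for them many more points must be left out.

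▶ **Proposition 12.** *Let $X$ be an independent uniform sample of size $n$ from the standard basis of $\mathbb R^q$, where $qe^{-n/q}\to\lambda\in(0,\infty)$. If $k=o(n/\log n)$, then $P(d_B>c_\alpha)\to1-e^{-\lambda}$.*

## 6 Concluding Remarks

For the limit diagram, the condition $b=o(n/\log n)$ of [13] can be relaxed to $b\le n-\sqrt{an}$, and the constant $a$ is optimal. At that size the factor 2 in $c_\alpha$, which comes from a triangle inequality, gives asymptotically exact coverage for smooth signals. Our lower bounds concern this procedure, and are not minimax bounds over all confidence sets.

**Future Work:** The proof of Theorem 7 gives no useful rate, so the accuracy of the threshold at moderate $n$ is open. So are the analogues for noisy observations and for multipliers between 1 and 2.

## A Results Quoted from the Literature

**(A1)** (Lévy [11].) Let $G_n$ be the length of the longest arc into which $n$ independent uniform points cut $\mathbb T$. If $ne^{-n\ell_n}\to\lambda\in(0,\infty)$, then $P(G_n\ge\ell_n)\to1-e^{-\lambda}$.

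**(A2)** (Pinelis [16, Theorem 3.5].) If $\xi_1,\dots,\xi_m$ are independent, centred, Hilbert-space-valued and bounded in norm by $R$, then $P(\|\sum\xi_i\|\ge x)\le2e^{-x^2/(2mR^2)}$.

In (A3)–(A5), all sets are finite nonempty subsets of an abelian group, and $m=\#B$. For $\Gamma\subset B\times B$, we write $B+_\Gamma B=\{u+u':(u,u')\in\Gamma\}$.

**(A3)** (Balog–Szemerédi–Gowers [18, Theorem 2.29].) If $\#\Gamma\ge m^2/2$ and $\#(B+_\Gamma B)\le Km$, then there are $A_1,A_2\subset B$ with $\#A_i\ge m/12$ and $\#(A_1+A_2)\le2^{16}K^3m$.

**(A4)** (Plünnecke–Ruzsa [18, §6.5].) If $\#(A_1+A_2)\le K\#A_2$, then the iterated sumsets satisfy $\#(iA_1-jA_1)\le K^{i+j}\#A_2$.

**(A5)** (Shao [17, Theorem 1.1].) For each $\epsilon\in(0,1/2)$ there is $\delta>0$ with the following property. If $\#\Gamma\ge(1-\delta)m^2$ and $\#(B+_\Gamma B)\le3m$, then there are $A_1,A_2\subset B$ with $\#A_i\ge(1-\epsilon)m$ and $\#(A_1+A_2)\le\#(B+_\Gamma B)+\epsilon m$.

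**(A6)** (Freiman [7].) Let $q$ be prime and $A\subset\mathbb Z_q$. If $\#A<q/35$ and $\#(A+A)\le2.4\,\#A-3$, then $A$ lies in an arithmetic progression with at most $\#(A+A)-\#A+1$ terms.

## B Proofs for Sections 3 and 4.1

### B.1 Proof of Lemma 4

Embed $\mathbb R^{2N+1}$ isometrically in $L^2(\mathbb T)$ so that $\gamma_N(t)$ becomes the function equal to $f(t+j\tau_N)$ on $[j\tau_N,(j+1)\tau_N)$. By uniform continuity of $f$, we have $\gamma_N\to\gamma_\infty$ uniformly. Hence the subsample distances and their quantiles converge, and the diagrams converge by (1).

If $f$ has degree at most $N$, then $(f(s+\cdot)-f(t+\cdot))^2$ has degree at most $2N$. Its mean over $2N+1$ equally spaced points is therefore its integral. So $\gamma_N$ and $\gamma_\infty$ have the same pairwise distances, which determine the Čech complexes and $c_\alpha$.

For part 2, deleting a uniformly chosen point from a uniform subsample gives a uniform subsample with one point fewer. The deletion cannot decrease the distance to $X$. So $L$ and $c_\alpha$ are nondecreasing in $k$. ◀

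### B.2 Proof of Proposition 5

Constants may depend on $\gamma$ and $\alpha$. Let $v_-$ and $v_+$ be the minimum and maximum of $v$, and write $|s-t|$ for distance in $\mathbb T$. Regularity gives
$$\|\gamma(s)-\gamma(t)\|\asymp|s-t|,\qquad\|\gamma(s)-\gamma(t)\|=v(t)|s-t|+O(|s-t|^2).\tag{2}$$

Choose $\delta_0<1/3$ so that tangent vectors at parameters within $\delta_0$ of each other have positive inner product. Call an arc *short* if its parameter length is at most $\delta_0$. The chord of a short arc is at least as long as the chord of any subarc. By (2), there is $s_0>0$ such that any two points of $M$ at distance at most $2s_0$ are joined by a short arc.

We also have
$$\frac1{v_+}\le-(\log\Phi)'\le\frac1{v_-},\qquad\max_te^{-x/v(t)}\le Cx\,\Phi(x)\quad(x\ge1).\tag{3}$$
The second bound holds because $1/v$ is Lipschitz, so the integrand is comparable to its maximum on an arc of length $1/x$. The first gives $x_n\asymp\log n$.

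**Step 1: the longest chord.** Realize the order statistics in $[0,1)$ as
$$t_{(i)}=\frac{E_0+\dots+E_{i-1}}{E_0+\dots+E_n},$$
with independent standard exponentials $E_i$. Let $\Delta_i$ be the distance from $\gamma(t_{(i)})$ to the next sample point in cyclic order. Put $\Delta=\max_i\Delta_i$ and $v_i=v(i/n)$.

With probability tending to one, all partial sums of the $E_i$ are within $n^{2/3}$ of their means, $\max E_i\le2\log n$, and $E_0+E_n\le\sqrt{\log n}$. The first assertion is Kolmogorov's maximal inequality. On this event $\Omega$, (2) gives, for large $n$,
$$|n\Delta_i-v_iE_i|\le n^{-1/4}\quad(1\le i<n),\qquad n\Delta_n=O(\sqrt{\log n}).\tag{4}$$

For $x\asymp\log n$ we have $\sum_{i=1}^ne^{-x/v_i}\sim n\Phi(x)$, and the largest term tends to zero. By (3), omitting two terms does not affect this. So for fixed real $u$, independence and (4) give
$$P(n\Delta\le2x_n+u)=\exp\big(-(1+o(1))\,n\Phi(2x_n+u)\big)+o(1).$$
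The function $z\mapsto\exp(-e^z)$ is 1-Lipschitz. Hence (3) yields
$$\big|P(n\Delta\le2x_n+u)-e^{-\lambda_n}\big|\le|u|/v_-+o(1).\tag{5}$$

**Step 2: the radius.** We show that
$$nc_\alpha=x_n+o_P(1).\tag{6}$$
Fix $u\ne0$ and put $r=(x_n+u)/(2n)$. Let $Z$ count the sample points with no other sample point within distance $r$. By the short-arc property, $Z=\#\{i:\min(\Delta_{i-1},\Delta_i)>r\}$ for large $n$. On $\Omega$, this lies between the two counts
$$\#\{2\le i<n:\ v_i\min(E_{i-1},E_i)>nr\pm2n^{-1/4}\}.$$
Each is a sum of 1-dependent indicators, so its variance is at most three times its mean. The means are asymptotic to $n\Phi(x_n+u)\asymp n/k\to\infty$. Thus $kZ/n=k\Phi(x_n+u)+o_P(1)$.

The proportion of subsamples that omit one of these $Z$ points is
$$L^0=1-\binom{n-Z}k\Big/\binom nk=1-e^{-k\Phi(x_n+u)}+o_P(1),$$
and $L^0\le L(r)$. Suppose a subsample is counted by $L(r)$ but not by $L^0$. Then some omitted point is within distance $r$ of another omitted point, and of no retained point.

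The ball of radius $r$ about $\gamma(t)$ has mass $\pi(t)=2r/v(t)+O(r^2)$. Since $kr\to0$ and $nr^2\to0$,
$$\mathbb E\,(L(r)-L^0)\le k^2\int_0^1\pi(t)(1-\pi(t))^{n-k}dt=O(kr)\cdot k\Phi(x_n+u)\to0.$$
By (3), $k\Phi(x_n+u)$ is at most $ae^{-u/v_+}$ if $u>0$, and at least $ae^{|u|/v_+}$ if $u<0$. So, with probability tending to one, $L(r)<\alpha$ in the first case and $L(r)>\alpha$ in the second. This proves (6).

**Step 3: the bottleneck distance.** We show that on $\Omega$, for large $n$,
$$\Delta/2\le d_B\le d_H\le\Delta/2+O(n^{-2}\log^2n).\tag{7}$$
The last two inequalities follow from (1) and (2).

For the first, give each oriented edge of $\check C_{s_0}(M)$ the signed parameter length of its short arc. The sum around a triangle is an integer of absolute value less than one, and so is zero. We obtain a homomorphism $H_1(\check C_{s_0}(M);\mathbb Z)\to\mathbb Z$ that equals one on every fine polygon going once around $M$. Hence, over any field, $\mathcal P(M)$ has a point with arbitrarily small birth and with death at least $s_0$.

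Suppose $d_B<\Delta/2$. Since $\Delta\le s_0/4$ for large $n$, the diagram $\mathcal P(X)$ then has a point born before $\Delta/2$ and dying after $\Delta$. So $H_1(\check C_s(X))\to H_1(\check C_{2s}(X))$ is nonzero for some $s<\Delta/2$.

This map factors through the clique complex of the graph that joins sample points at distance at most $2s$. Each edge of that graph spans a short arc. The arc cannot contain the gap with chord $\Delta$, and the sample points on it form a simplex. So every edge is homotopic to a path of edges between consecutive points, avoiding that gap. These edges form a forest. The clique complex therefore has $H_1=0$, a contradiction.

By (6) and (7), both $n(d_B-c_\alpha)$ and $n(d_H-c_\alpha)$ equal $n\Delta/2-x_n+o_P(1)$. Apply (5) and let $u\to0$ from both sides. ◀

### B.3 Proof of Theorem 6

The derivative $\gamma_\infty'(t)=f'(t+\cdot)$ is Lipschitz and has constant nonzero norm. Also, $\gamma_\infty(s)=\gamma_\infty(t)$ exactly when $s-t$ is a period of $f$. So $\gamma_\infty$ is regular with constant speed, and $\Phi(2x)=\Phi(x)^2$.

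For $0<\kappa<\infty$, Proposition 5 applies with $\lambda_n=na^2/k^2\to a^2/\kappa^2$. The cases $\kappa=0$ and $\kappa=\infty$ follow from Lemma 4(2). ◀

## C Proofs for Section 4.2

### C.1 The Subsampling Radius Is Not Too Small

For $0<p<1$, put $r_p=\min\{r:|B_r|\ge p\}$. The set $B_0$ is a proper closed subgroup of $\mathbb T$, so it is finite and $r_p>0$. The following lemma counts isolated sample points, as do the estimators of [3, 12].

▶ **Lemma 13.** *Suppose $0<\eta\le1$, $0<p\le1/2$ and $k(1-p)^{n-1}=(1+\eta)a$. For every $f\in\mathcal F$,*
$$P(c_\alpha<2r_p)\le\frac4{\eta^2}\left(2p+\frac{k(1+2np)}{an}\right).$$

**Proof.** The set $\{\rho<r_p\}$ has measure at most $p$. Enlarge it to a Borel set $A$ of measure exactly $p$. Let $Z$ count the indices $i$ such that $t_j\notin t_i+A$ for all $j\ne i$. Its mean is
$$\mu=n(1-p)^{n-1}=(1+\eta)an/k.$$

The function $w(u)=|A\cap(A+u)|$ takes values in $[0,p]$ and has mean $p^2$. By convexity,
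$$\begin{aligned}\mathbb E\,Z(Z-1)&\le n^2\int_0^1(1-2p+w(u))^{n-2}du\\&\le n^2\big[(1-p)(1-2p)^{n-2}+p(1-p)^{n-2}\big]\le\frac{\mu^2+np\mu}{1-p}.\end{aligned}$$
Hence $\operatorname{Var}Z\le2p\mu^2+(1+2np)\mu$. By Chebyshev's inequality, $P(Z\le an/k)$ is at most the stated bound.

Suppose $Z>an/k$. A subsample that omits one of the $Z$ points is at distance at least $r_p$ from $X$. So for every $r<r_p$,
$$L(r)\ge1-(1-Z/n)^k>1-e^{-a}=\alpha.$$
Thus $c_\alpha\ge2r_p$. ◀

### C.2 Proof of Theorem 10

▶ **Lemma 14.** *Let $V,S$ be compact subsets of $\mathbb T$ or of $\mathbb Z_q$, with $|V|>0$. The probability that some translate of $V+S$ contains none of $n$ independent uniform points is at most $(1-|S|)^n/|V|$.*

**Proof.** The set of $y$ for which $y+S$ contains no sample point has expected measure $(1-|S|)^n$. If $x+V+S$ contains no sample point, this set contains $x+V$. Apply Markov's inequality. ◀

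▶ **Lemma 15.** *If $n\ge2$ and $|B_r|\ge p$, then $P(d_H>2r)\le en(1-p)^{2n-2}$.*

**Proof.** We use Dyson's transform, as in proofs of Kneser's inequality (see [18, §5.1]). Put $B=B_r$. We may assume $p=|B|<1$. We may also assume $p\ge1/(n+1)$, since otherwise the bound exceeds one.

The function $u\mapsto|B\cap(B-u)|$ is continuous, equals $p$ at zero, and has mean $p^2$. As $\mathbb T$ is connected, it takes the value $p^2+(1-p)^2/n\in(p^2,p]$ at some $u$. Put
$$V=B\cap(B-u),\qquad S=B\cup(B+u).$$
Then $V+S\subset B+B\subset B_{2r}$, $|V|\ge(1-p)^2/n$, and $1-|S|=(1-p)^2(1+1/n)$. If $d_H>2r$, some translate of $B_{2r}$ contains no $t_i$. Lemma 14 finishes the proof. ◀

**Proof of Theorem 10.** By enlarging $C_\alpha$, we may assume that $k>2a$ and that $n$ is large in terms of $\alpha$. Define $p$ by $k(1-p)^{n-1}=2a$. Then $p=O_\alpha(\log n/n)$, and in particular $p\le1/2$. Lemmas 13 and 15 give
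$$\operatorname{err}_H(\gamma_\infty)\le\frac{4ea^2n}{k^2}+O_\alpha\!\left(\frac{k\log n}n\right).$$
By Lemma 4(2), we may replace $k$ by $\min\{k,\lceil n^{2/3}(\log n)^{-1/3}\rceil\}$. This gives the claim. ◀

### C.3 Three Lemmas on Sumsets

▶ **Lemma 16.** *There is an absolute constant $K$ with the following property. Let $B=-B$ and $D$ be finite nonempty subsets of an abelian group, with $\#D\le51\,\#B$. Suppose that $u+u'\in D$ or $u-u'\in D$ for all $u,u'\in B$. Then $\#(B+B)\le K\#B$.*

**Proof.** Put $m=\#B$. By symmetry, at least half of all pairs have their sum in $D$. Take $A_1,A_2$ from (A3), and put $A=A_1\cup(-A_1)\subset B$. Then $\#A\ge m/12$, and (A4) gives $\#(A+A+A+A)=O(m)$.

For each $u\in B$, at least half of $u+A$ lies in $D$, because $A=-A$. Let $F\subset B$ be maximal such that the sets $u+A$, $u\in F$, are disjoint. Then $\#F\le2\#D/\#A=O(1)$. By maximality, $B\subset F+A+A$. Hence $\#(B+B)\le(\#F)^2\,\#(A+A+A+A)=O(m)$. ◀

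The next lemma is a simple instance of a phenomenon described by Freiman [8]. From here on, $[x,y]$ denotes an interval of integers or of residues.

▶ **Lemma 17.** *If $Y\subset[0,\ell]\subset\mathbb Z$ and $\#Y\ge\frac34(\ell+1)$, then $Y+Y$ contains $2\#Y-1$ consecutive integers.*

**Proof.** Let $g=\ell+1-\#Y$ be the number of missing points. Suppose $x\in[0,\ell]$ is not in $Y+Y$. Then $Y\cap[0,x]$ is disjoint from its reflection about $x/2$, so at least half of $[0,x]$ is missing.

Let $y_0,y_1\ge0$ be minimal such that $[y_0,\ell]$ and $[\ell,2\ell-y_1]$ lie in $Y+Y$. Then at least half of the first $y_0$ points of $[0,\ell]$ are missing. By symmetry, so are at least half of the last $y_1$. Hence $y_0+y_1\le4g\le\ell+1$, so these two blocks are disjoint. It follows that $y_0+y_1\le2g$. The interval $[y_0,2\ell-y_1]\subset Y+Y$ therefore has at least $2\ell+1-2g=2\#Y-1$ points. ◀

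The third lemma provides either a pair $V,S$ that makes the bound of Lemma 14 negligible, or a progression of nearly optimal length. Approximating a sumset by a bounded number of random translates, as in Step 1, is an idea from [2]; see also [1].

▶ **Lemma 18.** *For each $K\ge1$ there is $c>0$ with the following property. Let $q$ be prime and $B=-B\subset\mathbb Z_q$. Suppose $m=\#B$ satisfies $1/c\le m\le cq$ and $\#(B+B)\le Km$. For each $0<h\le m$, at least one of the following holds.*

*(a) There are $V,S\subset\mathbb Z_q$ with $V+S\subset B+B$, $\#V\ge ch$ and $\#S\ge2.001m$.*

*(b) $B+B$ contains an arithmetic progression with at least $2m-2h-1$ distinct terms.*

**Proof.** We take $c$ sufficiently small throughout.

**Step 1: either (a) holds or most of $B$ lies in a short progression.** Let $\delta$ be given by (A5) for $\epsilon=0.001$, and put $j=\lceil2K/\delta\rceil$. Draw $u_1,\dots,u_j$ independently and uniformly from $B$, and set
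$$V=\bigcap_i(B-u_i),\qquad S=\bigcup_i(B+u_i).$$
Then $V+S\subset B+B$.

Exactly $\#V$ tuples in $B^j$ have the same differences $(u_i-u_1)_i$ as the tuple drawn. Since $B-B=B+B$, there are at most $(Km)^{j-1}$ difference vectors. So $\#V\ge m/(4K^{j-1})$ with probability at least $3/4$.

Let $R(z)$ be the number of pairs in $B^2$ with sum $z$. The expected number of pairs whose sum is outside $S$ is
$$\sum_{z\in B+B}R(z)\big(1-R(z)/m\big)^j\le Km^2/j\le\delta m^2/2.$$
So with probability at least $1/2$ there are at most $\delta m^2$ such pairs. Fix a tuple with both properties.

If $\#S\ge2.001m$, then (a) holds. Otherwise, apply (A5) to the pairs with sum in $S$, and put $A=A_1\cap A_2$. Then
$$\#A\ge0.998m,\qquad\#(A+A)\le2.002m.$$
By (A6), $A$ lies in a progression with at most $1.005m$ terms. Both alternatives are invariant under invertible affine maps, and we no longer need the symmetry of $B$. So we may assume $A\subset[0,\ell]$ with $\ell+1\le1.005m$.

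**Step 2: few outliers give (b).** Put
$$w=\lfloor m/10\rfloor,\qquad Y=B\cap[-w,\ell+w],\qquad U=B\setminus Y.$$
The interval has at most $1.205m$ points, and $\#Y\ge0.998m$. By Lemma 17, $B+B$ contains $2m-2\#U-1$ consecutive residues. So (b) holds if $\#U\le h$.

**Step 3: many outliers give (a).** Suppose $\#U>h$. A maximal family of disjoint sets $u+A$, $u\in B$, lies in $B+B$ and so has at most $2K$ members. By maximality, $B$ is covered by at most $2K$ translates of $A-A\subset[-\ell,\ell]$.

Put $w'=\lfloor m/1000\rfloor$. Then $U$ is covered by at most $5000K$ intervals of $w'+1$ residues. Take one containing the most points of $U$, and let $z_0$ be the first of these points. The set
$$V'=(U-z_0)\cap[0,w']$$
has at least $h/(5000K)$ elements.

By Lemma 17, there is an interval $J\subset A+A\subset[0,2\ell]$ with $2\#A-1$ points. Let $J'$ be $J$ without its last $w'$ points, and put $S'=J'\cup(z_0+A)$. Then $V'+J'\subset J$ and $V'+z_0+A\subset U+A$. Hence $V'+S'\subset B+B$.

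Represent $z_0$ by an integer with $\ell+w<z_0<q-w$. The number of residues of $z_0+[0,\ell]$ outside $[0,2\ell]$ is
$$\min\{\ell+1,\ z_0-\ell,\ q-z_0,\ q-2\ell-1\}\ge w.$$
At most $0.007m$ of them are missing from $z_0+A$. Therefore
$$\#S'\ge(1.995m-1)+(0.093m-1)\ge2.001m,$$
and (a) holds. ◀

### C.4 Proof of Theorem 9

Write $f=f_n$ and $p=p_n$. Then $e^{-np}\asymp n^{-1/2}$ and $p\asymp\log n/n$. All estimates below are uniform in $f_n$ and $r_n$.

**Reduction to $\mathbb Z_q$.** Choose $\xi>0$ such that
$$P(d_H>2r_n)\le P(d_H>2r_n+4\xi)+1/n.$$
Choose a prime $q>n^3$ such that $\rho\le\xi$ on the arc from $-1/q$ to $1/q$. Identify $\mathbb Z_q$ with $\{j/q\}\subset\mathbb T$, and round each $t_i$ down to $t_i'\in\mathbb Z_q$. Put $r=r_n+\xi$ and
$$B=\{z\in\mathbb Z_q:\rho(z)\le r\},\qquad D=\{z\in\mathbb Z_q:\rho(z)\le\sqrt2\,r\}.$$
Rounding maps $B_{r_n}$ into $B$, so $|B|\ge p$. The event $d_H>2r_n+4\xi$ implies the event
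$$\mathcal E=\{\text{there is }x\in\mathbb Z_q\text{ with }\rho(t_i'-x)>2r\text{ for all }i\}.$$
On $\mathcal E$, a translate of $B+B$ contains no $t_i'$. It suffices to show that $P(\mathcal E)\le1-e^{-\lambda}+o(1)$.

**An inequality for $\rho$.** By Parseval's identity,
$$\rho(t)^2=\sum_{\nu\in\mathbb Z}|\hat f(\nu)|^2(2-2\cos2\pi\nu t).$$
Put $\sigma(t)=(|\hat f(\nu)|\sin2\pi\nu t)_\nu\in\ell^2$. This map is odd, and $\|\sigma(t)\|\le\rho(t)$. The identity
$$2-2\cos(x+y)=(2-2\cos x)+(2-2\cos y)+2\sin x\sin y-2(1-\cos x)(1-\cos y)$$
gives
$$\rho(s+t)^2\le\rho(s)^2+\rho(t)^2+2\langle\sigma(s),\sigma(t)\rangle.\tag{8}$$

**Case 1: $|B|\ge3p$.** Lemma 14 with $V=S=B$ gives $P(\mathcal E)\le e^{-3np}/p=O(n^{-1/2})$.

**Case 2: $|D|\ge51|B|$.** For $y\in\mathbb Z_q$, let $I(y)=\{i:t_i'-y\in D\}$. Call $y$ *one-sided* if
$$\Big\|\sum_{i\in I(y)}\sigma(t_i'-y)\Big\|\ge\frac r2\,\#I(y).$$
This includes the case $I(y)=\emptyset$.

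Suppose $\mathcal E$ occurs with centre $x$, and let $y=x+u$ with $u\in B$. For $i\in I(y)$, (8) gives
$$4r^2<\rho(t_i'-x)^2\le3r^2+2\langle\sigma(t_i'-y),\sigma(u)\rangle.$$
Summing over $i$ and using $\|\sigma(u)\|\le r$ shows that $y$ is one-sided. Thus on $\mathcal E$ the one-sided points have measure at least $|B|\ge p$.

Now fix $y$ and condition on $I(y)$. The summands are independent and have norm at most $\sqrt2\,r$. They are centred, since $D=-D$ and $\sigma$ is odd. By (A2), $y$ is one-sided with conditional probability at most $2e^{-\#I(y)/16}$.

The count $\#I(y)$ is binomial with parameters $n$ and $|D|$, and $1-e^{-1/16}\ge1/17$. So $y$ is one-sided with probability at most $2e^{-n|D|/17}\le2e^{-3np}$. Markov's inequality gives
$$P(\mathcal E)\le2e^{-3np}/p=O(n^{-1/2}).$$

**Case 3: $|B|<3p$ and $|D|<51|B|$.** For $u,u'\in B$, one of the two numbers $\langle\sigma(u),\sigma(\pm u')\rangle$ is nonpositive. By (8), $u+u'\in D$ or $u-u'\in D$. So Lemma 16 gives $\#(B+B)\le K\#B$ with $K$ absolute.

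Since $pq\le\#B<3pq$, Lemma 18 applies for large $n$ with $h=q/(n\log n)$. In alternative (a), Lemma 14 gives
$$P(\mathcal E)\le c^{-1}n\log n\cdot e^{-2.001np}=O(n^{-0.0005}\log n).$$

In alternative (b), $B+B$ contains a progression of measure at least
$$\ell_n=2p-\frac2{n\log n}-\frac1{n^3}.$$
Divide the $t_i'$ by its common difference in $\mathbb Z_q$. They remain independent and uniform, and on $\mathcal E$ they miss at least $\ell_nq$ consecutive residues. Realizing them as roundings of uniform points of $\mathbb T$ shows that $P(\mathcal E)\le P(G_n\ge\ell_n)$. Since $ne^{-n\ell_n}\to\lambda$, this tends to $1-e^{-\lambda}$ by (A1).

Every case gives $P(\mathcal E)\le1-e^{-\lambda}+o(1)$. ◀

### C.5 Proofs of Theorem 7 and Corollary 8

**Proof of Theorem 7.** Theorem 6 gives the lower bound. For the upper bound, Lemma 4(2) lets us assume $0<\kappa<\infty$. Fix $\eta\in(0,1]$ and define $p_n$ by $k(1-p_n)^{n-1}=(1+\eta)a$. Then $p_n=O(\log n/n)$ and
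$$ne^{-2np_n}\to(1+\eta)^2a^2/\kappa^2.$$
For any sequence $f_n\in\mathcal F$,
$$\operatorname{err}_H(\gamma_\infty)\le P(c_\alpha<2r_{p_n})+P(d_H>2r_{p_n}).$$
The first term tends to zero by Lemma 13. By Theorem 9, the upper limit of the second is at most $1-\exp(-(1+\eta)^2a^2/\kappa^2)$. Choose $f_n$ within $1/n$ of the supremum, and let $\eta\to0$. ◀

**Proof of Corollary 8.** The function $\psi$ is strictly decreasing, and $\psi(\sqrt a)=\alpha$. Part 1 and the limit of $\operatorname{err}_B$ in part 2 follow from Theorems 6 and 7, applied along subsequences on which $k/\sqrt n$ converges in $[0,\infty]$.

Let $v$ be the constant speed, and let $k=\lceil\sqrt{an}\rceil$. By (6), $nc_\alpha=v\log(k/a)+o_P(1)$. By (4) and (7), both $nd_B$ and $nd_H$ equal $\frac v2\log n+O_P(1)$. Hence $d_B/c_\alpha\to1$.

Finally, any $b$ parameters leave an empty arc of length at least $1/b$. By (2), there is $c>0$ such that every subsample satisfies $d_H(X_I,X)\ge c/b-d_H$. Since $d_B\le d_H=O_P(\log n/n)$, we get $d_B/c_\alpha\to0$ when $b=o(n/\log n)$. ◀

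## D Proofs for Section 5

**Proof of Theorem 11.** By Lemma 4(2), it suffices to treat $n^{1/3}\le k\le n^{2/3}$. The Cauchy–Schwarz inequality and (3) give
$$1\le\frac{\Phi(2x)}{\Phi(x)^2}\le\frac{\max_te^{-x/v(t)}}{\Phi(x)}\le Cx\qquad(x\ge1).$$
So $na^2/k^2\le\lambda_n=O(n\log n/k^2)$, and part 1 follows from Proposition 5.

For part 2, put $d=2N+1$ and
$$\phi(t)=\int_0^t\big(1-4\operatorname{dist}(s,\mathbb Z)\big)ds,\qquad f(t)=\cos2\pi t+\phi(dt).$$
The integrand has mean zero, so $f\in C^{1,1}(\mathbb T)$. With $\mathbf 1=(1,\dots,1)$,
$$\gamma_N(t)=d^{-1/2}\big(\cos2\pi(t+j/d)\big)_{j=0}^{d-1}+d^{-1/2}\phi(dt)\,\mathbf 1.$$
The first term traverses once a circle of radius $1/\sqrt2$ orthogonal to $\mathbf 1$. So $\gamma_N$ is regular, with
$$v(t)^2=2\pi^2+d^2\phi'(dt)^2.$$

Since $|\phi'(s)|=1-4\operatorname{dist}(s,\frac12\mathbb Z)$, we have $1/v(t)-1/v_+\asymp\operatorname{dist}(t,\frac1{2d}\mathbb Z)$. Integrating gives $\Phi(x)\asymp x^{-1}e^{-x/v_+}$ for $x\ge1$. Therefore
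$$\lambda_n\asymp\frac{nx_n}{k^2}\asymp\frac{n\log n}{k^2}\to\infty,$$
and $\operatorname{err}_B(\gamma_N)\to1$. Rescaling $f$ to mean zero and unit norm does not change the error. ◀

**Proof of Proposition 12.** The hypothesis implies $q\sim n/\log n$, so $k/q\to0$. A union bound over the omitted points gives
$$\mathbb E\,L(0)\le k(1-1/q)^{n-k}\le\frac kq\,e^{k/q}\cdot qe^{-n/q}\to0.$$
So $c_\alpha=0$ with probability tending to one.

The degree-one diagram of $j$ orthonormal vectors consists of $\binom{j-1}2$ copies of the point $(1/\sqrt2,\sqrt{2/3})$. Hence, for $q\ge3$, we have $d_B>0$ exactly when the sample misses a basis vector. By the coupon collector theorem [5], the probability of this tends to $1-e^{-\lambda}$. ◀
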